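\documentclass[10pt,letterpaper]{article}
\usepackage[textwidth=5.8in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newtcolorbox{stepbox}[1]{colback=white,colframe=black!60,boxrule=0.5pt,title={#1},fonttitle=\bfseries}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal{LL}}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathsf B}
\newcommand{\D}{\mathcal D}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\sk}{\operatorname{sk}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bfseries The Statistical Price of the ELBO:\\ Sharp Efficiency Thresholds for Variational and Importance Weighted Autoencoders in Mixed-Effects Models}
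\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Mixed-effects models describe $N$ individuals with $n$ observations each by one latent vector per individual. They are often fitted by maximizing the evidence lower bound (ELBO), or its importance-weighted version with $K$ samples, over Gaussian encoders. For the ELBO, it was known only in special models with a closed-form bound when this is as accurate as maximum likelihood. This paper answers the question for smooth identifiable models with growing $n$, including logistic and non-log-concave ones. First, the estimator is shown to differ from the maximum likelihood estimator by $(b+o_P(1))/(Kn^2)$, with the same explicit vector $b$ for every $K\ge1$. Hence, the population parameters are estimated efficiently if $N=o(K^2n^4)$, and the shared decoder parameters if $N=o(K^2n^3)$. Both conditions are necessary in standard models. Second, the same rate holds up to a factor $n^{o(1)}$ if the encoder is fitted by the ELBO and the weights enter only the parameter update. The effect of an inexact encoder is then also divided by $K$.

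\medskip\noindent
\textbf{Keywords:} Variational Inference, Importance Weighted Autoencoder, Asymptotic Efficiency, Mixed-Effects Models
\end{abstract}

\section{Introduction}
Variational autoencoders (VAEs) \cite{KW} replace an intractable log-likelihood by the evidence lower bound (ELBO), and importance weighted autoencoders (IWAEs) \cite{Burda} tighten this bound with $K$ samples. For mixed-effects models, maximizing the ELBO over Gaussian distributions is known as Gaussian variational approximation \cite{OW}. It has recently been adopted for nonlinear mixed-effects (NLME) models \cite{RS,Tarek}.

In these models, the estimated parameters are the result of the analysis, and they are reported with confidence intervals. Let $N$ be the number of individuals and $n$ the number of observations per individual. The sampling error decreases with $N$, but the error of the Gaussian approximation does not. Thus, the intervals can be valid only as long as $N$ is not too large relative to $n$ and $K$.

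Hall, Ormerod and Wand \cite{HOW} and Hall, Pham, Wand and Wang \cite{HPWW} studied this problem in 2011 for $K=1$ and a Poisson model with a random intercept and one predictor, where the ELBO has a closed form. Their remainder for the population parameters is $o_P(N^{-1/2}+n^{-1})$, which justifies the intervals for $N=O(n^2)$. For logistic regression, vector random effects and NLME models, a corresponding theorem appears to be missing, and the true range of validity was unknown even for the Poisson model. For IWAEs in a fixed model, efficiency is proven if $K$ grows faster than a power of $N$ between $N^{1/2}$ and $N$ \cite{CDDM}. This does not cover small $K$. Two questions remain. First, for which $(N,n,K)$ exactly is the variational estimator efficient? Second, does the encoder have to be trained on the importance-weighted bound to obtain the benefit of $K$ samples?

The starting point is an idea from the convergence analysis of Rohleff and Schropp \cite{RS}. They regard the encoder, through its outputs only, as a proposal for self-normalized importance sampling. The likelihood gradient that remains at the limit of training is then an importance sampling bias, and for an optimal encoder it is the gradient of the variational gap. They use this to study an algorithm on one fixed dataset. Here, the same identities are evaluated on growing datasets, with two additional observations. The weights are nearly constant, so that the factor $1/K$ is correct to leading order for every $K$. Moreover, the gap is invariant under affine maps, so that an optimal proposal can be moved along with the mode and the curvature of the posterior. What remains is the sensitivity of the posterior skewness to the parameters. Section~\ref{sec:results} states three theorems, Section~\ref{sec:strategy} presents the steps of their proofs, and Section~\ref{sec:examples} computes the constants in three models.

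\medskip\noindent
\emph{Related work.} The limit law of the exact maximum likelihood estimator in mixed models is studied in \cite{Nie,JWB,GML}. Variational estimators are treated as M-estimators in \cite{WM}. Katsevich and Rigollet \cite{KR} prove by Hermite expansions that the Gaussian variational mean and covariance of a single posterior have errors of order $n^{-2}$. This anticipates the order found here for $K=1$, and their use of Hermite orthogonality reappears in Step~3. For the Laplace approximation, growth conditions are derived from the error of the score in \cite{Ogden}. As $K\to\infty$, the IWAE gap is asymptotic to the variance of the weights divided by $2K$ \cite{Maddison,DS}. Biases of order $1/K$ are classical for self-normalized importance sampling \cite{Agapiou} and for simulated maximum likelihood \cite{Lee}. Different objectives for encoder and decoder are also used in \cite{BB,Rainforth}.

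\section{Background}
This section introduces the model and the lower bounds.

\subsection{Mixed-Effects Models}
The individuals $i=1,\dots,N$ are independent, with
\begin{align*}
z_i\sim p(\cdot\,;\alpha)=\mathcal N(m,\Omega)\ \text{ on }\R^d,\qquad
x_{i1},\dots,x_{in}\mid z_i\ \overset{\text{i.i.d.}}{\sim}\ p(\cdot\,|z_i,\beta).
\end{align*}
An observation $x_{ij}$ may contain random covariates, and the decoder density $p(x|z,\beta)$ is positive. The \emph{population parameters} $\alpha$ consist of $m$ and the distinct entries of $\Omega\succ0$. The \emph{shared parameters} $\beta\in\R^p$ are, e.g., fixed slopes or a residual variance, and they may be absent. The parameter $\theta=(\alpha,\beta)$ ranges over a product $\Theta=\mathcal A\times\mathcal B$ of compact convex sets, and the true value $\theta_0=(\alpha_0,\beta_0)$ is an interior point. With $x_i=(x_{ij})_{j\le n}$, the log-likelihood is
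\begin{align*}
\LL(\theta)=\sum_{i=1}^N\LL_i(\theta),\qquad \LL_i(\theta)=\log\int p(x_i,z;\theta)\,dz ,
\end{align*}
and $\theta_\ML=(\alpha_\ML,\beta_\ML)$ denotes a maximizer over $\Theta$.

\subsection{The ELBO and the Importance-Weighted Bound}
The encoder assigns to each individual a Gaussian density $q$ with arbitrary mean and positive definite covariance. For independent $\zeta_1,\dots,\zeta_K\sim q$, the importance-weighted bound is
\begin{align*}
\mathcal L_{K,i}(\theta,q)=\E\Big[\log\frac1K\sum_{k=1}^K\frac{p(x_i,\zeta_k;\theta)}{q(\zeta_k)}\Big].
\end{align*}
For $K=1$, it is the ELBO. For a positive density $\pi$, write $\pi(\varphi)=\int\varphi\,\pi$ and $w=\pi/q$. The \emph{gap} and the \emph{importance sampling bias} are
\begin{align*}
\G_K(\pi,q)=-\E\Big[\log\frac1K\sum_kw(\zeta_k)\Big]\ge0,\qquad
\B_K(\varphi)=\pi(\varphi)-\E\Big[\frac{\sum_kw(\zeta_k)\varphi(\zeta_k)}{\sum_kw(\zeta_k)}\Big].
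\end{align*}
Both are invariant under an affine change of variables. If $\pi$ is the posterior of $z_i$ at $\theta$, then
\begin{align}\label{eq:basic}
\LL_i-\mathcal L_{K,i}=\G_K(\pi,q),\qquad
\nabla_\theta\LL_i-\nabla_\theta\mathcal L_{K,i}=\B_K\big(\nabla_\theta\log p(x_i,\cdot\,;\theta)\big).
\end{align}

\section{The Estimators}
As in \cite{RS}, the estimators are described by the outputs $q_1,\dots,q_N$ of the encoder.

\subsection{Joint Maximization}
The \emph{variational estimator} $\theta_K=(\alpha_K,\beta_K)$ is the $\theta$-component of any global solution of
\begin{align}\label{eq:joint}
\max_{\theta\in\Theta}\ \max_{q_1,\dots,q_N\text{ Gaussian}}\ \sum_{i=1}^N\mathcal L_{K,i}(\theta,q_i).
\end{align}
For $K=1$, this is the estimator of \cite{HOW,HPWW,OW}. For general $K$, it is the IWAE estimator with an encoder that can produce any outputs on the training data.

\subsection{Weighted Scores with an ELBO-Trained Encoder}
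A parameter $\tilde\theta$ is a \emph{weighted-score estimator with tolerance $\eta\ge0$} if there are Gaussian densities $q_i$ with
\begin{align}\label{eq:two}
\mathcal L_{1,i}(\tilde\theta,q_i)\ge\sup_{q\text{ Gaussian}}\mathcal L_{1,i}(\tilde\theta,q)-\eta^2\quad\text{for all }i,
\qquad
\sum_{i=1}^N\nabla_\theta\mathcal L_{K,i}(\tilde\theta,q_i)=0 .
\end{align}
Thus, $\eta^2$ bounds the sum of the amortization gap and the optimization gap of each individual. The second condition says that the importance-weighted score vanishes on average over the samples. It is the equation solved by the fixed points of the averaged update in \cite{RS}, here with Gaussian instead of $t$ proposals.

\section{Main Results}\label{sec:results}
All limits are taken as $n\to\infty$, with $N=N_n$ and $K=K_n$. Norms of vectors, matrices and tensors are Euclidean.

\subsection{Assumptions and Constants}
Write $y=(z,\beta)$ and $\ell(x;y)=\log p(x|z,\beta)$. Let $\E_z$ be the expectation over $x\sim p(\cdot\,|z,\beta_0)$, and put
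\begin{align*}
\lambda_z(y')=\E_z\big[\ell(x;y')-\ell(x;z,\beta_0)\big],\qquad I(z)=-D^2\lambda_z(z,\beta_0).
\end{align*}

\begin{assumption}[Regularity]\label{ass:reg}
The function $\ell$ is five times continuously differentiable in $y$, and
\begin{align*}
\|D_y^l\ell(x;z,\beta)\|\le M(x)\,e^{c_0\|z\|}\qquad\text{for }1\le l\le5,\ (z,\beta)\in\R^d\times\mathcal B,
\end{align*}
where all moments of $M(x_{11})$ are finite. The information identity $I(z)=\E_z[\nabla_y\ell\,\nabla_y\ell^\top]$ holds at $y=(z,\beta_0)$.
\end{assumption}

\begin{assumption}[Identifiability]\label{ass:id}
There is $c_1>0$ such that, for all $z,z'\in\R^d$ and $\beta\in\mathcal B$,
\begin{align*}
1-\int\sqrt{p(x|z,\beta_0)\,p(x|z',\beta)}\,dx\ \ge\ c_1e^{-c_0\|z\|}\min\big\{1,\|z'-z\|^2+\|\beta-\beta_0\|^2\big\}.
\end{align*}
\end{assumption}

\begin{assumption}[Sample sizes]\label{ass:size}
$N\to\infty$, and $N,K\le n^{c_2}$ for some arbitrary $c_2<\infty$. In particular, $K$ may be constant.
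\end{assumption}

\begin{definition}[Skewness and its sensitivity]
For $H\succ0$ and a symmetric $3$-tensor $S$, the squared skewness is
\begin{align*}
\sk(H,S)=\big\|S[H^{-1/2}\cdot,H^{-1/2}\cdot,H^{-1/2}\cdot]\big\|^2 .
\end{align*}
For functions $\phi,\psi$ on $\R^d$ with $H=-D^2\phi(z)\succ0$, let $S=D^3\phi(z)$, $v=H^{-1}\nabla\psi(z)$ and
\begin{align*}
\D(\phi,\psi,z)=\frac{d}{d\tau}\Big|_{\tau=0}\sk\Big(H-\tau\big(S[v]+D^2\psi(z)\big),\ S+\tau\big(D^4\phi(z)[v]+D^3\psi(z)\big)\Big).
\end{align*}
\end{definition}

\noindent
If $z$ is the mode of $\phi$, then $\D$ is the derivative of the squared skewness of $\phi+\tau\psi$ at its moving mode. Let $\Delta(z;\alpha)$ be the vector with one entry for each coordinate of $\theta$, namely
\begin{align*}
\D\big(\lambda_z(\cdot,\beta_0),\ \partial_{\alpha_j}\log p(\cdot\,;\alpha),\ z\big)
\qquad\text{and}\qquad
\D\big(\lambda_z(\cdot,\beta_0),\ \partial_{\beta_j}\lambda_z(\cdot,\beta_0),\ z\big).
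\end{align*}
Let $I_\alpha$ be the Fisher information of $p(\cdot\,;\alpha)$ at $\alpha_0$. With the blocks of $I(z)$ and expectations over $z\sim p(\cdot\,;\alpha_0)$, define
\begin{gather}
J=\E\big[I_{\beta\beta}-I_{\beta z}I_{zz}^{-1}I_{z\beta}\big],\qquad
X=\E\big[\nabla^2_{\alpha z}\log p(z;\alpha_0)\,I_{zz}^{-1}I_{z\beta}\big],\notag\\
A=\begin{pmatrix}I_\alpha&X\\0&J\end{pmatrix},\qquad
b=\begin{pmatrix}b_\alpha\\b_\beta\end{pmatrix}=-\frac1{12}\,A^{-1}\,\E\big[\Delta(z;\alpha_0)\big].\label{eq:b}
\end{gather}
These expectations are finite and $J\succ0$ by Lemma~\ref{lem:data}(i).

\subsection{Efficiency of the Variational Estimator}
The first theorem determines the distance to the maximum likelihood estimator.

\begin{theorem}[Distance to maximum likelihood]\label{thm:main}
Let Assumptions~\ref{ass:reg}--\ref{ass:size} hold. Then $\theta_K$ and $\theta_\ML$ exist with probability tending to one, and
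\begin{align*}
Kn^2\,\big(\theta_K-\theta_\ML\big)\ \longrightarrow\ b\qquad\text{in probability}.
\end{align*}
\end{theorem}

\noindent
An estimator of $\alpha$ or $\beta$ is called \emph{efficient} if it has the limit law of $\alpha_\ML$ or $\beta_\ML$. By Lemma~\ref{lem:ll}, these laws are
\begin{align}\label{eq:clt}
\sqrt N(\alpha_\ML-\alpha_0)\Rightarrow\mathcal N(0,I_\alpha^{-1}),\qquad
\sqrt{Nn}\,(\beta_\ML-\beta_0)\Rightarrow\mathcal N(0,J^{-1}).
\end{align}

\begin{theorem}[Sharp efficiency thresholds]\label{thm:thr}
Let Assumptions~\ref{ass:reg}--\ref{ass:size} hold, and let $0\le\tau<\infty$.
\begin{enumerate}
\item[(i)] \emph{Population parameters.} If $N/(K^2n^4)\to\tau^2$, then $\sqrt N(\alpha_K-\alpha_0)\Rightarrow\mathcal N(\tau b_\alpha,I_\alpha^{-1})$. If $b_\alpha\ne0$, then $\alpha_K$ is efficient if and only if $N=o(K^2n^4)$.
\item[(ii)] \emph{Shared parameters.} If $N/(K^2n^3)\to\tau^2$, then $\sqrt{Nn}\,(\beta_K-\beta_0)\Rightarrow\mathcal N(\tau b_\beta,J^{-1})$. If $b_\beta\ne0$, then $\beta_K$ is efficient if and only if $N=o(K^2n^3)$.
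\end{enumerate}
\end{theorem}

\subsection{Efficiency of the Weighted-Score Estimator}
Like any estimating equation, \eqref{eq:two} may have distant roots. An estimator $(\hat\alpha,\hat\beta)$ is called \emph{localized} if $\hat\alpha\to\alpha_0$ in probability and $\|\hat\beta-\beta_0\|<n^{-1/4}$ with probability tending to one.

\begin{theorem}[ELBO-trained encoder]\label{thm:two}
Let Assumptions~\ref{ass:reg}--\ref{ass:size} hold, and let $0\le\eta=\eta_n\le n^{-c}$ for some $c>0$. Then a localized weighted-score estimator with tolerance $\eta$ exists with probability tending to one. Every such estimator satisfies, with probability tending to one,
\begin{align*}
\big\|\tilde\theta-\theta_\ML\big\|\ \le\ \frac{n^{o(1)}}K\Big(\frac1{n^2}+\frac\eta{\sqrt n}\Big).
\end{align*}
\end{theorem}

\noindent
For $\eta\le n^{-3/2}$, the sufficient conditions of Theorem~\ref{thm:thr} therefore carry over, up to a factor $n^{o(1)}$.

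\subsection{Discussion}
\subsubsection{The assumptions}
No log-concavity is required, and the random effects are unbounded. The information may decay exponentially in $\|z\|$, as it does in logistic regression. No moment of the weights is assumed. This matters, since a narrow Gaussian proposal has weights of infinite variance whenever the likelihood of an individual is bounded away from zero. Assumption~\ref{ass:id} excludes posteriors with several modes of comparable mass. The theorems do not cover fixed $n$ or encoders restricted to diagonal covariance.

\subsubsection{The role of the encoder and of the samples}
By Theorem~\ref{thm:thr}, the number of samples needed for the population parameters is determined by $\sqrt N/n^2$. In particular, the ELBO suffices for $N=o(n^4)$. By Theorem~\ref{thm:two}, a loss $\eta^2$ in the ELBO adds at most $n^{o(1)}\eta/(K\sqrt n)$, so that more samples compensate for a less accurate encoder. Since $b$ does not depend on $K$, it also holds that
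\begin{align*}
2\theta_2-\theta_1=\theta_\ML+o_P(n^{-2}).
\end{align*}
Hence, the extrapolation in $K$ that underlies jackknife variational inference \cite{Nowozin} removes the leading error already with one and two samples.

\section{Proof Strategy}\label{sec:strategy}
Steps~1--3 concern a single individual, and Step~4 sums over the population. The proofs are given in the Appendix.

\subsection{Preliminaries: Uniform Control of the Data}
\begin{stepbox}{Preliminaries}
\textit{Idea.} Among polynomially many individuals, all constants are at most $n^{o(1)}$. Every error term below gains a power of $n$, so that such factors do no harm.\\
\textit{Uses.} Assumptions~\ref{ass:reg}--\ref{ass:size}.\\
\textit{Provides.} One event on which Steps~1--3 are deterministic.
\end{stepbox}

Put $\eps=n^{-1/2}$, $y_i=(z_i,\beta_0)$, $\ell_i(y)=n^{-1}\sum_j\ell(x_{ij};y)$ and
\begin{align*}
\Theta_n=\{\theta\in\Theta:\|\beta-\beta_0\|\le n^{-1/4}\}.
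\end{align*}
The letters $c,C$ denote positive constants, and $\omega\ge1$ denotes a deterministic sequence of size $n^{o(1)}$. They may change from line to line. A quantity is $\Ot(a)$ if its norm is at most $\omega a$ on an event whose probability tends to one, simultaneously for all $i$ and $\theta\in\Theta_n$. It is \emph{negligible} if it is $\Ot(n^{-C})$ for every $C$.

\begin{lemma}[The data]\label{lem:data}
Let Assumptions~\ref{ass:reg}--\ref{ass:size} hold, as in all statements below.
\begin{enumerate}
\item[(i)] For almost every $z$, $\nabla\lambda_z(z,\beta_0)=0$ and $I(z)\succeq ce^{-c_0\|z\|}\Id$. Under $p(\cdot\,;\alpha_0)$, all moments of $I(z)^{-1}$ and $D^l\lambda_z(z,\beta_0)$, $l\le4$, are finite.
\item[(ii)] $e^{\|z_i\|}=\Ot(1)$. For $\|y-y_i\|\le1$, $D^l\ell_i(y)=\Ot(1)$ for $1\le l\le5$, and
\begin{align*}
D^l\ell_i(y)=D^l\lambda_{z_i}(y_i)+\Ot\big(\eps+\|y-y_i\|\big)\qquad\text{for }1\le l\le4 .
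\end{align*}
\item[(iii)] With probability tending to one, for all $i$ and all $y=(z,\beta)\in\R^d\times\mathcal B$,
\begin{align*}
n\big(\ell_i(y)-\ell_i(y_i)\big)\le C(\log n+\|z\|)-\frac n\omega\min\{1,\|y-y_i\|^2\}.
\end{align*}
\end{enumerate}
\end{lemma}

\subsection{Step 1: The Standardized Posterior}
\begin{stepbox}{Step 1}
\textit{Idea.} After centering at its mode and whitening, the posterior is standard normal up to a cubic term of size $\eps$. The population parameters change this term only at order $\eps^3$.\\
\textit{Uses.} Lemma~\ref{lem:data}.\\
\textit{Provides.} An expansion of the posterior and of its derivative in $\theta$.
\end{stepbox}

Fix $i$ and write $F(z,\theta)=n\ell_i(z,\beta)+\log p(z;\alpha)$. Let $\hat z=\hat z(\theta)$ maximize $F(\cdot,\theta)$ on $Z=\{\|z-z_i\|\le n^{-1/8}\}$, and put
\begin{align*}
L=\big(-D_z^2F(\hat z,\theta)\big)^{-1/2},\qquad
R(u,\theta)=F(\hat z+Lu,\theta)-F(\hat z,\theta)+\tfrac12\|u\|^2,\qquad T=D_u^3R(0,\theta).
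\end{align*}
The posterior of $u=L^{-1}(z-\hat z)$ is $\pi_\theta\propto q_0e^R$, where $q_0=\mathcal N(0,\Id)$. Functions and proposals are expressed in the variable $u$ where convenient. Let $U=\{\|u\|\le\log n\}$. A function is \emph{tame} if it is bounded by $n^C(1+\|u\|)^Ce^{C\|Lu\|}$ for some $C$.

The symbol $\partial$ denotes the derivative in one coordinate of $\theta$. In $\partial F$, $z$ is held fixed, and in $\partial R$, $u$ is held fixed. The scale of the coordinate is
\begin{align*}
s=1/n\ \text{ for a coordinate of }\alpha,\qquad s=1\ \text{ for a coordinate of }\beta .
\end{align*}

\begin{lemma}[The standardized posterior]\label{lem:post}
For $\theta\in\Theta_n$, the following holds.
\begin{enumerate}
\item[(i)] $\hat z$ and $L$ are well defined and continuously differentiable in $\theta$, with $\hat z-z_i=\Ot(n^{-1/4})$, $L=\Ot(\eps)$ and $L^{-1}=\Ot(1/\eps)$. On $Z$, $D_z^l\partial F=\Ot(ns)$ for $0\le l\le4$.
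\item[(ii)] $T=\Ot(\eps)$ and $\partial T=\Ot(\eps s)$. On $U$, $D_u^2R=\Ot(\eps)$ and
\begin{align*}
R=\tfrac16T[u,u,u]+\Ot(\eps^2),\qquad \partial R=\tfrac16\,\partial T[u,u,u]+\Ot(\eps^2s).
\end{align*}
\item[(iii)] The functions $R$, $D_uR$, $D_u^2R$, $\partial R$, $\nabla_\theta F$ and $\nabla_\theta^2F$ are tame. The $\pi_\theta$-integral of a tame function over $U^c$ is negligible, and $\pi_\theta/q_0=1+\Ot(\eps)$ on $U$.
\end{enumerate}
\end{lemma}

\subsection{Step 2: Importance Sampling with Nearly Constant Weights}
\begin{stepbox}{Step 2}
\textit{Idea.} Gap and bias are expanded in the deviation of the weights from one. Every remainder retains a factor $1/K$, so that the expansion is uniform in $K$.\\
\textit{Uses.} The local expansion and the tail bound of Step~1.\\
\textit{Provides.} Formulas for proposals near $q_0$, and a lower bound that excludes all others.
\end{stepbox}

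\begin{lemma}[The gap controls the proposal]\label{lem:tv}
For all positive densities $\pi,q$ and all $K\ge1$,
\begin{align*}
\G_K(\pi,q)\ \ge\ \frac{\|\pi-q\|_{L^1}^2}{16K}.
\end{align*}
\end{lemma}

\noindent
For $q=\mathcal N(a,V^2)$ with symmetric $V\succ0$, put $\dist(q)=\|a\|+\|V-\Id\|$. Let $\E_0$ be the expectation under $q_0$ and $\E_U\varphi=\int_U\varphi\,q$. Define the cubic Hermite polynomial
\begin{align*}
h(u)=\tfrac16T[u,u,u]-\langle a_T,u\rangle,\qquad (a_T)_j=\tfrac12\textstyle\sum_lT_{llj}.
\end{align*}
It is odd and orthogonal in $L^2(q_0)$ to all polynomials of degree at most two. For every symmetric tensor $T'$, Wick's formula gives
\begin{align}\label{eq:wick}
\E_0\big[h(u)\,T'[u,u,u]\big]=\langle T,T'\rangle,\qquad\text{and hence}\qquad\E_0h^2=\tfrac16\|T\|^2 .
\end{align}

\begin{lemma}[Gap and bias for every $K$]\label{lem:is}
Let $\theta\in\Theta_n$ and $\dist(q)=\Ot(\kappa)$, where $\eps\le\kappa=O(n^{-c})$. Put $w=\pi_\theta/q$ and $\delta=w-1$.
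\begin{enumerate}
\item[(i)] $\E_U\delta$ is negligible. There is a polynomial $P$ of degree at most two, with coefficients $\Ot(\kappa)$ and $\E_0P=\Ot(\kappa^2)$, such that $\log w$ and $\delta$ both equal $h+P+\Ot(\kappa^2)$ on $U$. For $q=\mathcal N(a_T,\Id)$, $P$ is constant.
\item[(ii)] $2K\,\G_K(\pi_\theta,q)=\frac16\|T\|^2+\E_0P^2+\Ot(\kappa^3)$.
\item[(iii)] If $\varphi$ is tame and $\varphi=\Ot(1)$ on $U$, then
\begin{align*}
K\,\B_K(\varphi)=\E_U\Big[\big(\delta+(1-\tfrac1K)\delta^2\big)\big(\varphi-\pi_\theta(\varphi)\big)\Big]+\Ot(\kappa^3).
\end{align*}
\end{enumerate}
\end{lemma}

\subsection{Step 3: The Error of the Score}
\begin{stepbox}{Step 3}
\textit{Idea.} A trained encoder removes the polynomial $P$ from the weights, and only $h$ remains. With the proposal fixed in the variable $u$, the derivative of the gap is the bias of $\partial R$.\\
\textit{Uses.} Both lemmas of Step~2.\\
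\textit{Provides.} The contribution of one individual to the likelihood gradient at either estimator.
\end{stepbox}

\begin{proposition}[Optimal encoder]\label{prop:opt}
For $\theta\in\Theta_n$, the minimum of $\G_K(\pi_\theta,\cdot)$ over all Gaussian densities is attained. It is $\Ot(1/(Kn))$ and continuous in $\theta$. Every minimizer $q$ satisfies $\dist(q)=\Ot(\eps)$ and, with $q$ held fixed in the variable $u$,
\begin{align*}
\partial\,\G_K(\pi_\theta,q)=\frac{s}{12Kn}\Big(\Delta_\partial(z_i;\alpha)+\Ot(n^{-1/4})\Big),
\end{align*}
where $\Delta_\partial$ is the corresponding entry of $\Delta$.
\end{proposition}

\begin{proposition}[ELBO-trained encoder]\label{prop:elbo}
For $\theta\in\Theta_n$, the Gaussian minimizer of $\G_1(\pi_\theta,\cdot)$ is unique and continuous in $\theta$. If a Gaussian density $q$ attains the minimum up to $\eta^2$, where $\eta\le n^{-c}$, then
\begin{align*}
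\B_K(\partial F)=\Ot\Big(\frac{ns}K\,\big(\eps^4+\eps\eta\big)\Big).
\end{align*}
\end{proposition}

\subsection{Step 4: From the Score to the Estimator}
\begin{stepbox}{Step 4}
\textit{Idea.} The exact score is inverted near $\theta_\ML$. No derivative of the optimal encoder is needed.\\
\textit{Uses.} Lemmas~\ref{lem:data} and~\ref{lem:post}.\\
\textit{Provides.} The distance to $\theta_\ML$ in terms of the likelihood gradient.
\end{stepbox}

Let $\Psi(\theta)=\big(\nabla_\alpha\LL(\theta)/N,\ \nabla_\beta\LL(\theta)/(Nn)\big)$. Its entries are $\partial\LL/(Nns)$.

\begin{lemma}[The log-likelihood]\label{lem:ll}
\leavevmode
\begin{enumerate}
\item[(i)] With probability tending to one, $\LL(\theta)\le\LL(\theta_0)-N$ whenever $\|\beta-\beta_0\|\ge n^{-1/4}$. Every estimator with $\LL(\hat\theta)\ge\LL(\theta_0)-o_P(N)$ is localized.
\item[(ii)] $\theta_\ML$ exists with probability tending to one and satisfies \eqref{eq:clt}.
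\item[(iii)] For every $r_n\to0$, uniformly over $\theta\in\Theta_n$ with $\|\alpha-\alpha_0\|\le r_n$,
\begin{align*}
\Psi(\theta)=-\big(A+o_P(1)\big)(\theta-\theta_\ML).
\end{align*}
\end{enumerate}
\end{lemma}

\section{Examples}\label{sec:examples}
This section evaluates $b$ in closed form and shows that both thresholds are attained. The assumptions are verified in Appendix~\ref{app:ex}. For $d=1$, it holds that $I_\alpha=\operatorname{diag}(1/\Omega,1/(2\Omega^2))$ and, with $H=-\phi''$ and $S=\phi'''$,
\begin{align}\label{eq:d1}
\D(\phi,\psi,z)=\frac{2S}{H^3}\Big(\frac{\phi''''\psi'}H+\psi'''\Big)+\frac{3S^2}{H^4}\Big(\frac{S\psi'}H+\psi''\Big).
\end{align}
Up to constants, the scores of $m$ and $\Omega$ are $\psi=(z-m)/\Omega$ and $\psi=(z-m)^2/(2\Omega^2)$. Below, $m$ and $\Omega$ denote the true values, and $x=(t,r)$ consists of a covariate $t$, independent of $z$, and a response $r$.

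\subsection{The Poisson Model}
Let $r\sim\mathrm{Poisson}(e^{z+\beta t})$, which is the model of \cite{HOW,HPWW}. Here $H=e^z\,\E e^{\beta_0t}$ and $S=\phi''''=-H$, so that \eqref{eq:d1} reads $\D=(-\psi'+3\psi''-2\psi''')/H^2$. For the slope, $\psi'=\psi''=\psi'''$, and $\D$ vanishes. Since $\E[(z-m)e^{-2z}]=-2\Omega\,\E e^{-2z}$, \eqref{eq:b} gives
\begin{align*}
b_m=\frac\mu{12},\qquad b_\Omega=-\frac{(3+2\Omega)\mu}6,\qquad b_\beta=0,\qquad\text{where }\mu=\frac{e^{2\Omega-2m}}{(\E e^{\beta_0t})^2}.
\end{align*}
Thus, the ELBO estimators of $m$ and $\Omega$ are efficient exactly for $N=o(n^4)$.

\subsection{The Logistic Model}
Let $r$ be Bernoulli with log-odds $z$. Then $H=1/(2+2\cosh z)$, $S=H\tanh(z/2)$ and $\phi''''=-H(1-6H)$. For quadratic $\psi$, \eqref{eq:d1} becomes $\D=(4\sinh z+2\sinh2z)\psi'+12\sinh^2(z)\,\psi''$. Gaussian integration by parts gives
\begin{align*}
b_m=-\tfrac16\E\big[2\sinh z+\sinh2z\big],\qquad
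b_\Omega=-\tfrac23\E\big[\Omega(\cosh z+\cosh2z)+3\sinh^2z\big]<0 .
\end{align*}
Hence, the threshold $K^2n^4$ is exact for every true parameter.

\subsection{NLME Models}
Let $r\sim\mathcal N(f(t,z),\beta)$ with $z\in\R^d$ and unknown residual variance $\beta$. Up to a constant, $\partial_\beta\lambda_z(\cdot,\beta_0)=-\lambda_z(\cdot,\beta_0)/\beta_0$. At a mode, $\D(\phi,\phi,z)=-\sk(H,S)$ by homogeneity. Since $I_{z\beta}=0$ and $J=1/(2\beta_0^2)$,
\begin{align*}
b_\beta=-\frac{\beta_0}6\,\E\big[\sk(H,S)\big],
\end{align*}
where $H$ and $S$ belong to $\phi=\lambda_z(\cdot,\beta_0)$ at $z$. Thus, the threshold $K^2n^3$ is exact unless the skewness vanishes almost surely. For instance, $f(t,z)=\tanh\langle t,z\rangle$ has $S[z,z,z]=-3\beta_0^{-1}\E_t[\xi^3\tanh'(\xi)\tanh''(\xi)]>0$ for $z\neq0$, where $\xi=\langle t,z\rangle$.

\section{Conclusion}
In regular mixed-effects models, the Gaussian variational estimator with $K$ samples is displaced from the maximum likelihood estimator by $b/(Kn^2)$ to leading order (Theorem~\ref{thm:main}). The displacement arises because the bound favors parameters whose posteriors are less skewed. This gives the efficiency thresholds $K^2n^4$ and $K^2n^3$ for the number of individuals (Theorem~\ref{thm:thr}). An encoder fitted by the ELBO attains the same rate up to a factor $n^{o(1)}$, provided the scores are importance weighted (Theorem~\ref{thm:two}).

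\appendix
\section{Appendix}

\subsection{Preliminaries: Uniform Control of the Data}
\subsubsection*{Proof of Lemma~\ref{lem:data} (The data)}
\begin{proof}
\emph{(i).} For almost every $z$, $\E_zM<\infty$, so $\lambda_z$ can be differentiated under the expectation. The Kullback-Leibler divergence $-\lambda_z(z',\beta)$ is at least twice the left-hand side in Assumption~\ref{ass:id}. This gives the claims on the gradient and on $I(z)$. The moments are finite, since $\|D^l\lambda_z(z,\beta_0)\|\le e^{c_0\|z\|}\E_zM$ and $z$ is Gaussian.

\emph{(ii).} Consider the variables
\begin{align*}
e^{\|z_i\|},\qquad M(x_{ij}),\qquad \sqrt n\,\big\|D^l\ell_i(y_i)-D^l\lambda_{z_i}(y_i)\big\|\quad(1\le l\le4).
\end{align*}
Each of their moments is bounded uniformly in $n$. For the last one, this is the Marcinkiewicz-Zygmund inequality conditionally on $z_i$. There are polynomially many variables. By Markov's inequality and a union bound, their maximum is at most $n^\tau$ with probability tending to one, for every $\tau>0$. Letting $\tau$ decrease slowly shows that it is $\Ot(1)$. Assumption~\ref{ass:reg} then bounds the derivatives, and the mean value theorem gives the expansion.

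\emph{(iii).} The argument uses the square root of the likelihood ratio, as in \cite{IK}. Put
\begin{align*}
\rho_i(y)=c_1e^{-c_0\|z_i\|}\min\{1,\|y-y_i\|^2\},\qquad
W_i(y)=\tfrac n2\big(\ell_i(y)-\ell_i(y_i)\big)+n\rho_i(y)-\|z\| .
\end{align*}
By Assumption~\ref{ass:id}, $\E[e^{W_i(y)}\mid z_i]\le(1-\rho_i(y))^ne^{n\rho_i(y)-\|z\|}\le e^{-\|z\|}$. Hence, with probability at least $1-C/n$, $\int_{\R^d\times\mathcal B}e^{W_i}\le nN$ for all $i$. With probability tending to one, also $M(x_{ij})\le n$ for all $i,j$. Then $W_i$ varies by at most $C$ on the ball of radius $\varrho=n^{-2}e^{-c_0\|z\|}$ around any $y=(z,\beta)$. Since $\mathcal B$ is a convex body, the part of this ball in $\R^d\times\mathcal B$ has volume at least $c\varrho^{d+p}$. Therefore $e^{W_i(y)}\le CnN\varrho^{-d-p}$, i.e., $W_i(y)\le C(\log n+\|z\|)$. With $e^{c_0\|z_i\|}=\Ot(1)$, this is the claim.
\end{proof}

\noindent
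Part (iii) implies $F(z,\theta)-n\ell_i(y_i)\le C\log n-c\|z\|^2$ on $\R^d\times\Theta$. Moreover, the derivatives of $F$ grow at most exponentially in $\|z\|$. By dominated convergence, this justifies the continuity of all integrals below and their differentiation under the integral sign.

\subsection{Step 1: The Standardized Posterior}
\subsubsection*{Proof of Lemma~\ref{lem:post} (The standardized posterior)}
\begin{proof}
\emph{(i).} By Lemma~\ref{lem:data}, on $Z\times\Theta_n$,
\begin{align}\label{eq:conc}
-D_z^2F/n=I_{zz}(z_i)+\Ot(n^{-1/8})\succeq\Id/\omega,\qquad \nabla_zF(z_i,\theta)/n=\Ot(n^{-1/4}).
\end{align}
Thus, the maximizer in $Z$ is unique and lies within $\Ot(n^{-1/4})$ of $z_i$, hence in the interior. The implicit function theorem gives the differentiability, and \eqref{eq:conc} gives the bounds on $L$. The function $\partial F$ equals $\partial\log p(z;\alpha)$ or $n\,\partial\ell_i(z,\beta)$, which gives the last claim.

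\emph{(ii).} Differentiating $\nabla_zF(\hat z,\theta)=0$ gives $\partial\hat z=L^2\nabla_z\partial F=\Ot(s)$. Hence, the total derivative of $D_z^2F(\hat z,\theta)/n$ is $\Ot(s)$, and $\partial L=\Ot(\eps s)$. For $l\in\{3,4\}$ and $u\in U$, the point $\hat z+Lu$ lies in $Z$, and
\begin{align*}
D_u^lR=D_z^lF(\hat z+Lu,\theta)[L\cdot,\dots,L\cdot]=\Ot(n\eps^l),\qquad D_u^l\partial R=\Ot(n\eps^ls),
\end{align*}
where the second bound follows from the product rule. For every $\theta$, $R$ and its first two $u$-derivatives vanish at $u=0$. Therefore, the same holds for $\partial R$, and Taylor's theorem gives the claims.

\emph{(iii).} Tameness follows from Assumption~\ref{ass:reg}, the chain rule and the bounds above. By \eqref{eq:conc}, $-D_z^2F\succeq\frac12L^{-2}$ on $Z$, so $F(z,\theta)-F(\hat z,\theta)\le-\|u\|^2/4$ there. Next, Lemma~\ref{lem:data}(ii) gives $n(\ell_i(z_i,\beta)-\ell_i(y_i))=\Ot(n^{1/2})$. For $z\notin Z$, Lemma~\ref{lem:data}(iii) therefore yields
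\begin{align*}
F(z,\theta)-F(\hat z,\theta)\le F(z,\theta)-F(z_i,\theta)\le-n^{3/4}/\omega+\omega n^{1/2}-c\|z\|^2 .
\end{align*}
Since $\|L^{-1}\|$ is polynomially bounded, the two estimates show that $\int_{U^c}|\varphi|q_0e^R$ is negligible for tame $\varphi$. On $U$, $R=\Ot(\eps)$. Hence $\E_0e^R=1+\Ot(\eps)$, and the remaining claims follow.
\end{proof}

\subsection{Step 2: Importance Sampling with Nearly Constant Weights}
\subsubsection*{Proof of Lemma~\ref{lem:tv} (The gap controls the proposal)}
\begin{proof}
The variables $\delta_k=w(\zeta_k)-1$ are independent and centered, with $\E|\delta_k|=\|\pi-q\|_{L^1}$. Let $\bar\delta$ be their mean. The gap is the Kullback-Leibler divergence of $q^{\otimes K}$ relative to $(1+\bar\delta)q^{\otimes K}$. By Pinsker's inequality, it is at least $\frac12(\E|\bar\delta|)^2$. With independent random signs $\sigma_k$, symmetrization, Khintchine's inequality and the Cauchy-Schwarz inequality give
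\begin{align*}
K\,\E|\bar\delta|\ge\frac12\E\Big|\sum_k\sigma_k\delta_k\Big|\ge\frac1{2\sqrt2}\E\Big(\sum_k\delta_k^2\Big)^{1/2}\ge\frac{\sqrt K}{2\sqrt2}\,\|\pi-q\|_{L^1}.
\end{align*}
Squaring gives the claim.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:is} (Gap and bias for every $K$)}
\begin{proof}
Since $\dist(q)\to0$ and $\|L\|\to0$, a tame function has a negligible $q$-integral over $U^c$ and a polynomially bounded second moment under $q$. The function $\log w$ is tame, and $q/q_0=1+\Ot(\kappa)$ on $U$.

\emph{(i).} The quantity $\E_U\delta=q(U^c)-\pi_\theta(U^c)$ is negligible. Put
\begin{align*}
P(u)=\log\frac{q_0(u)}{q(u)}+\langle a_T,u\rangle-\log\E_0e^R .
\end{align*}
Its coefficients are $\Ot(\kappa)$, and it is constant for $q=\mathcal N(a_T,\Id)$. By Lemma~\ref{lem:post}(ii), $\log w=h+P+\Ot(\eps^2)$ on $U$, and hence $\delta=\log w+\Ot(\kappa^2)$. Integration gives $\E_U\delta=\E_0P+\Ot(\kappa^2)$.

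\emph{Reduction to $U$.} As $K\le n^{c_2}$, the event that one of the samples $u_1,\dots,u_K\sim q$ lies outside $U$ has negligible probability. The random variables in the definitions of $\G_K$ and $\B_K$ are bounded by $\max_k|\log w(u_k)|$ and $\max_k|\varphi(u_k)|$, whose second moments are at most $Kn^C$. By the Cauchy-Schwarz inequality, this event has a negligible contribution. On its complement, the samples are independent draws from $q$ conditioned on $U$. Thus, conditioning both $\pi_\theta$ and $q$ on $U$ changes all quantities in (ii) and (iii) by negligible amounts, which are $\Ot(\kappa^3/K)$. For the rest of the proof, it can therefore be assumed that $\E\delta=0$ and $|\delta|\le\omega\kappa\le\frac12$. Let $\bar\delta$ be the sample mean of $\delta$.

\emph{(ii).} Since $\E\bar\delta^2=\E\delta^2/K$ and $|\bar\delta|^3\le\omega\kappa\,\bar\delta^2$,
\begin{align*}
\G_K=\E\big[\bar\delta-\log(1+\bar\delta)\big]=\frac{\E\delta^2+\Ot(\kappa^3)}{2K}.
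\end{align*}
By (i), $\E\delta^2=\E_0(h+P)^2+\Ot(\kappa^3)$. Orthogonality and \eqref{eq:wick} give the claim.

\emph{(iii).} Subtract a constant so that $\pi_\theta(\varphi)=0$. The sample mean $Y$ of $(1+\delta)\varphi$ then satisfies $\E Y=0$ and $\E Y^2=\Ot(1/K)$. Moreover,
\begin{align*}
\B_K(\varphi)=-\E\frac Y{1+\bar\delta}=\E[Y\bar\delta]-\E[Y\bar\delta^2]+\E\frac{Y\bar\delta^3}{1+\bar\delta}.
\end{align*}
Both $Y$ and $\bar\delta$ are means of centered variables. Hence, the first two expectations equal $\E[(1+\delta)\delta\varphi]/K$ and $\E[(1+\delta)\delta^2\varphi]/K^2$. The third is at most $2(\omega\kappa)^2(\E Y^2\,\E\bar\delta^2)^{1/2}=\Ot(\kappa^3/K)$ in absolute value.
\end{proof}

\subsection{Step 3: The Error of the Score}
For a Gaussian density $q$ with sufficiently small $\|q-q_0\|_{L^1}$, it holds that $\dist(q)\le C\|q-q_0\|_{L^1}$. Indeed, the characteristic functions differ by at most $\|q-q_0\|_{L^1}$, and on the unit ball their moduli control $V$ and their phases control $a$. Since $\|\pi_\theta-q_0\|_{L^1}=\Ot(\eps)$, Lemma~\ref{lem:tv} gives, for $\eps\le\kappa=O(n^{-c})$,
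\begin{align}\label{eq:loc}
K\,\G_K(\pi_\theta,q)=\Ot(\kappa^2)\quad\Longrightarrow\quad\dist(q)=\Ot(\kappa).
\end{align}

\subsubsection*{Proof of Proposition~\ref{prop:opt} (Optimal encoder)}
\begin{proof}
For the proposal $\mathcal N(a_T,\Id)$, Lemma~\ref{lem:is} with $\kappa=\eps$ gives
\begin{align}\label{eq:cand}
2K\,\G_K=\tfrac16\|T\|^2+\Ot(\eps^3)=\Ot(\eps^2).
\end{align}
By \eqref{eq:loc}, every proposal that is at least as good has $\dist(q)=\Ot(\eps)$. Thus, the minimization can be restricted to the compact set $\{\dist\le\frac14\}$, which proves attainment and continuity. For a minimizer, a comparison of Lemma~\ref{lem:is}(ii) with \eqref{eq:cand} gives $\E_0P^2=\Ot(\eps^3)$. All norms on the polynomials of degree at most two are equivalent, so
\begin{align*}
\delta=h+\Ot(\eps^{3/2})\qquad\text{on }U .
\end{align*}
Since $\partial\log\pi_\theta=\partial R-\pi_\theta(\partial R)$, differentiating the gap gives $\partial\G_K(\pi_\theta,q)=\B_K(\partial R)$. Apply Lemma~\ref{lem:is}(iii) to $\varphi=\partial R/(\eps s)$. With Lemma~\ref{lem:post}(ii) and \eqref{eq:wick},
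\begin{align*}
K\,\partial\G_K(\pi_\theta,q)=\tfrac16\E_0\big[h(u)\,\partial T[u,u,u]\big]+\Ot(\eps^{5/2}s)=\tfrac1{12}\,\partial\|T\|^2+\frac sn\,\Ot(n^{-1/4}).
\end{align*}
It remains to compute $\partial\|T\|^2$. By definition, $\|T\|^2=\sk(-D_z^2F,D_z^3F)$ at $\hat z(\theta)$, and $\partial\hat z=L^2\nabla_z\partial F$. The map $\D$ is linear in its second argument and homogeneous of degree $-2$ in its first. Hence,
\begin{align*}
\partial\|T\|^2=\D(F,\partial F,\hat z)=\frac sn\,\D\Big(\frac Fn,\frac{\partial F}{ns},\hat z\Big)=\frac sn\Big(\Delta_\partial(z_i;\alpha)+\Ot(n^{-1/4})\Big).
\end{align*}
The last step uses Lemma~\ref{lem:data}(ii) and the fact that $\D(\phi,\psi,z)$ is a polynomial in $H^{-1}$, $D^3\phi$, $D^4\phi$ and the first three derivatives of $\psi$.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:elbo} (ELBO-trained encoder)}
\begin{proof}
Up to a constant,
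\begin{align*}
\G_1\big(\pi_\theta,\mathcal N(a,V^2)\big)=\tfrac12\|a\|^2+\tfrac12\|V\|^2-\log\det V-\E_0R(a+Vu,\theta).
\end{align*}
On the convex set $\{\dist\le\frac14\}$, the last term has Hessian $\Ot(\eps)$ in $(a,V)$ by Lemma~\ref{lem:post}. Thus, the full Hessian lies between $\frac12\Id$ and $C\,\Id$ there. By Proposition~\ref{prop:opt}, all minimizers lie in the interior of this set. Hence, the minimizer is unique and, by compactness, continuous in $\theta$.

Let $q$ be optimal up to $\eta^2$, and put $\kappa=\eps+\eta$. By \eqref{eq:loc} with $K=1$, $\dist(q)=\Ot(\kappa)$. By strong convexity, $(a,V)$ is within $2\eta$ of the minimizer, so the gradient at $q$ is $O(\eta)$. The derivative of $\G_1$ along a Gaussian path with score $Q$ is $-\Cov_q(\log w,Q)$. Up to constants, these scores are all polynomials of degree at most two, and their norms are comparable to those of the directions. Therefore,
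\begin{align}\label{eq:orth}
\Cov_q(\log w,Q)=O(\eta)\qquad\text{for }Q=u_j\text{ and }Q=u_ju_l .
\end{align}
By Lemma~\ref{lem:is}(i), the left-hand side is $\Cov_{q_0}(P,Q)+\Ot(\kappa^2)$, and $\E_0P=\Ot(\kappa^2)$. Hence, $P$ has coefficients $\Ot(\eps^2+\eta)$. On $U$, it follows that $\log w=h+\Ot(\eps^2+\eta)$ and
\begin{align}\label{eq:second}
\delta=\log w+\tfrac12h^2+\Ot(\eps^3+\eta),\qquad\delta^2=h^2+\Ot(\eps^3+\eta).
\end{align}
Now apply Lemma~\ref{lem:is}(iii). Since $\E_U\delta$ is negligible, $\varphi$ may be centered under $q$ in the term linear in $\delta$. For $\varphi=u_j$, the means under $q$ and $\pi_\theta$ are $\Ot(\kappa)$, and \eqref{eq:orth} and \eqref{eq:second} give
\begin{align*}
K\,\B_K(u_j)=\Cov_q(\log w,u_j)+\big(\tfrac32-\tfrac1K\big)\E_0[h^2u_j]+\Ot(\eps^3+\eta)=\Ot(\eps^3+\eta),
\end{align*}
because $h^2u_j$ is odd. For a quadratic monomial,
\begin{align*}
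K\,\B_K(u_ju_l)=\Cov_q(\log w,u_ju_l)+\Ot(\kappa^2)=\Ot(\eps^2+\eta).
\end{align*}
For any $\varphi$ as in Lemma~\ref{lem:is}(iii), $K\,\B_K(\varphi)=\Ot(\eps+\eta)$. Finally, Taylor's theorem and Lemma~\ref{lem:post}(i) give
\begin{align}\label{eq:taylor}
\partial F(\hat z+Lu,\theta)=\partial F(\hat z,\theta)+ns\big(\eps\varphi_1(u)+\eps^2\varphi_2(u)+\eps^3\varphi_3(u)\big).
\end{align}
Here $\varphi_1$ is linear and $\varphi_2$ is quadratic, both with coefficients $\Ot(1)$, and $\varphi_3$ is tame and $\Ot(1)$ on $U$. The map $\B_K$ is linear and vanishes on constants, so the three estimates give the claim.
\end{proof}

\subsection{Step 4: From the Score to the Estimator}
\subsubsection*{Proof of Lemma~\ref{lem:ll} (The log-likelihood)}
\begin{proof}
\emph{The Hessian.} The identities of Fisher and Louis \cite{Louis} read
\begin{align*}
\nabla\LL_i=\pi_\theta(\nabla_\theta F),\qquad\nabla^2\LL_i=\pi_\theta(\nabla_\theta^2F)+\Cov_{\pi_\theta}(\nabla_\theta F).
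\end{align*}
By Lemma~\ref{lem:post}(iii), $u$ has mean $\Ot(\eps)$ and covariance $\Id+\Ot(\eps)$ under $\pi_\theta$. For two coordinates with scales $s$ and $s'$, \eqref{eq:taylor} therefore gives
\begin{align*}
\Cov_{\pi_\theta}(\partial F,\partial'F)=\nabla_z\partial F(\hat z,\theta)^\top L^2\,\nabla_z\partial'F(\hat z,\theta)+\Ot(nss'\eps).
\end{align*}
Insert Lemma~\ref{lem:data}(ii) and $\nabla^2_{\alpha\beta}F=0$. With the blocks of $I(z_i)$ and up to errors $\Ot(n^{-1/4})$,
\begin{align*}
\nabla_\alpha\LL_i&=\nabla_\alpha\log p(z_i;\alpha),&
\nabla^2_{\alpha\beta}\LL_i&=-\nabla^2_{\alpha z}\log p(z_i;\alpha)\,I_{zz}^{-1}I_{z\beta},\\
\nabla^2_{\alpha\alpha}\LL_i&=\nabla_\alpha^2\log p(z_i;\alpha),&
n^{-1}\nabla^2_{\beta\beta}\LL_i&=-I_{\beta\beta}+I_{\beta z}I_{zz}^{-1}I_{z\beta}.
\end{align*}
The right-hand sides and their Lipschitz constants in $\alpha$ are integrable. By the law of large numbers, uniformly over $\theta\in\Theta_n$ with $\|\alpha-\alpha_0\|\le r_n$,
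\begin{align}\label{eq:hess}
-\frac1N\nabla^2\LL(\theta)=\begin{pmatrix}I_\alpha+o_P(1)&X+o_P(1)\\X^\top+o_P(1)&n\,(J+o_P(1))\end{pmatrix}.
\end{align}

\emph{The score at $\theta_0$.} Define
\begin{align*}
\xi_i&=\E\Big[\big(\nabla_\alpha\log p(z_i;\alpha_0),\ \sqrt n\,\nabla_\beta\ell_i(y_i)\big)\Bigm|x_i\Big],\\
\xi_i'&=\Big(\nabla_\alpha\log p(z_i;\alpha_0),\ \sqrt n\,\big(\nabla_\beta\ell_i(y_i)-I_{\beta z}I_{zz}^{-1}\nabla_z\ell_i(y_i)\big)\Big).
\end{align*}
Both vectors have mean exactly zero. Their fourth moments are bounded by the Marcinkiewicz-Zygmund and Jensen inequalities, and $\xi_i'$ has covariance $\operatorname{diag}(I_\alpha,J)$ by the information identity. On the event of Lemma~\ref{lem:data}, $\xi_i=(\nabla_\alpha\LL_i,\eps\nabla_\beta\LL_i)(\theta_0)$.

At $\theta_0$, the gradient in \eqref{eq:conc} is $\Ot(\eps)$, so $\hat z-z_i=I_{zz}^{-1}\nabla_z\ell_i(y_i)+\Ot(\eps^2)$. By \eqref{eq:taylor},
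\begin{align*}
\eps\nabla_\beta\LL_i(\theta_0)=\sqrt n\,\nabla_\beta\ell_i(\hat z,\beta_0)+\Ot(\eps)=\sqrt n\big(\nabla_\beta\ell_i(y_i)-I_{\beta z}(\hat z-z_i)\big)+\Ot(\eps).
\end{align*}
Thus $\xi_1-\xi_1'\to0$ in probability, and hence in $L^2$. Lyapunov's central limit theorem for the independent vectors $\xi_i$ gives
\begin{align}\label{eq:score}
\big(N^{-1/2}\nabla_\alpha\LL(\theta_0),\ (Nn)^{-1/2}\nabla_\beta\LL(\theta_0)\big)\Rightarrow\mathcal N\big(0,\operatorname{diag}(I_\alpha,J)\big).
\end{align}

\emph{(i).} If $\|\beta-\beta_0\|\ge n^{-1/4}$, Lemma~\ref{lem:data}(iii) gives $\LL_i(\theta)-n\ell_i(y_i)\le C\log n-n^{1/2}/\omega$. In contrast, Lemma~\ref{lem:post} gives
\begin{align*}
\LL_i(\theta_0)\ge F(z_i,\theta_0)+\log\det L-C\ge n\ell_i(y_i)-\omega .
\end{align*}
This proves the first claim. On $\Theta_n$, \eqref{eq:hess} and \eqref{eq:score} imply $\sup_\beta\LL(\alpha_0,\beta)\le\LL(\theta_0)+O_P(1)$. Integrating the expansion of $\nabla_\alpha\LL_i$ along a segment gives, uniformly on $\Theta_n$,
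\begin{align*}
\frac{\LL(\alpha,\beta)-\LL(\alpha_0,\beta)}N=-D_{KL}\big(p(\cdot\,;\alpha_0)\,\|\,p(\cdot\,;\alpha)\big)+o_P(1).
\end{align*}
The divergence is continuous on the compact set $\mathcal A$ and vanishes only at $\alpha_0$, which proves the second claim.

\emph{(ii) and (iii).} The continuous function $\LL$ attains its maximum on $\Theta$. By (i), $\theta_\ML$ is localized, so $\nabla\LL(\theta_\ML)=0$ with probability tending to one. Integrating \eqref{eq:hess} from $\theta_\ML$ to $\theta$ and dividing the second block row by $n$ gives (iii). In the coordinates $(\sqrt N\alpha,\sqrt{Nn}\,\beta)$, the negative Hessian on the segment from $\theta_0$ to $\theta_\ML$ converges to $\operatorname{diag}(I_\alpha,J)$ by \eqref{eq:hess}. With \eqref{eq:score}, this gives \eqref{eq:clt}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}--\ref{thm:two}}
\subsubsection*{Proof of Theorem~\ref{thm:main} (Distance to maximum likelihood)}
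\begin{proof}
Let $\mathcal L_K^\star(\theta)\le\LL(\theta)$ be the supremum over the proposals in \eqref{eq:joint}. By Proposition~\ref{prop:opt}, it is attained and continuous on $\Theta_n$, and $\mathcal L_K^\star(\theta_0)\ge\LL(\theta_0)-\omega N/n$. By Lemma~\ref{lem:ll}(i), a global maximizer therefore exists with probability tending to one, and it is localized. In particular, it is an interior point of $\Theta_n$ with probability tending to one.

Let $q_i$ be the optimal proposals at $\theta_K$, expressed in the standardized variables, and let $\pi_{i,\theta}$ be the standardized posteriors. For $\theta$ near $\theta_K$, the image of $q_i$ under $u\mapsto\hat z_i(\theta)+L_i(\theta)u$ is Gaussian and hence admissible in \eqref{eq:joint}. By affine invariance and \eqref{eq:basic}, the objective at these proposals is
\begin{align*}
\LL(\theta)-\sum_{i=1}^N\G_K(\pi_{i,\theta},q_i).
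\end{align*}
This differentiable function is maximal at $\theta_K$, so its gradient vanishes there. Proposition~\ref{prop:opt} gives
\begin{align*}
Kn^2\,\Psi(\theta_K)=\frac1{12N}\sum_{i=1}^N\Delta(z_i;\alpha_K)+\Ot(n^{-1/4})=\frac1{12}\E\big[\Delta(z;\alpha_0)\big]+o_P(1).
\end{align*}
The last step uses $\alpha_K\to\alpha_0$ and the law of large numbers, since $\Delta$ and its Lipschitz constant in $\alpha$ are integrable by Lemma~\ref{lem:data}(i). Lemma~\ref{lem:ll}(iii) and \eqref{eq:b} complete the proof.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:thr} (Sharp efficiency thresholds)}
\begin{proof}
By Theorem~\ref{thm:main},
\begin{align*}
\sqrt N(\alpha_K-\alpha_\ML)=\frac{\sqrt N}{Kn^2}\big(b_\alpha+o_P(1)\big),\qquad
\sqrt{Nn}\,(\beta_K-\beta_\ML)=\frac{\sqrt N}{Kn^{3/2}}\big(b_\beta+o_P(1)\big).
\end{align*}
With \eqref{eq:clt}, this gives the limit laws. Suppose that one of the two ratios does not tend to zero and that the corresponding block of $b$ is nonzero. Along a subsequence, the ratio then converges in $(0,\infty]$. On this subsequence, the normalized error either has a limit with nonzero mean or diverges in probability. In both cases, the estimator is not efficient.
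\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:two} (ELBO-trained encoder)}
\begin{proof}
For $\theta\in\Theta_n$ and proposals $q_i$ with tolerance $\eta$ at $\theta$, let $\widetilde\Psi$ be the vector with entries $\sum_i\partial\mathcal L_{K,i}(\theta,q_i)/(Nns)$. By \eqref{eq:basic} and Proposition~\ref{prop:elbo},
\begin{align*}
\widetilde\Psi=\Psi(\theta)+\Ot\big((\eps^4+\eps\eta)/K\big).
\end{align*}
At a localized solution of \eqref{eq:two}, $\widetilde\Psi=0$, and Lemma~\ref{lem:ll}(iii) gives the bound.

For the existence, take the exact maximizers of the ELBO, which satisfy every tolerance. By Proposition~\ref{prop:elbo}, $\widetilde\Psi$ is then a continuous function of $\theta$. With probability tending to one, the closed ball of radius $1/n$ around $\theta_\ML$ lies in $\Theta_n$. On this ball,
\begin{align*}
\theta+A^{-1}\widetilde\Psi(\theta)=\theta_\ML+o_P(1)\,(\theta-\theta_\ML)+\Ot(n^{-2}).
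\end{align*}
Hence, this map sends the ball into itself with probability tending to one, and Brouwer's fixed point theorem provides a zero of $\widetilde\Psi$.
\end{proof}

\subsection{Verification of the Assumptions}\label{app:ex}
\emph{Poisson and logistic regression.} Let $r$ be Poisson or Bernoulli with natural parameter $\xi=\langle t,y\rangle$, where $y=(z,\beta)$ and $\E[tt^\top]\succ0$. Suppose that the entries of $t$ that multiply $z$ are bounded and that the others have a finite moment generating function everywhere. Then Assumption~\ref{ass:reg} holds with $M=C(1+r)e^{C\|t\|}$.

With the cumulant function $\chi$, the Hellinger affinity of the responses at $\xi$ and $\xi'$ is $e^{-g}$, where $g=\frac12(\chi(\xi)+\chi(\xi'))-\chi(\frac12(\xi+\xi'))$. By convexity, $g$ increases as $\xi'$ moves away from $\xi$. Since $\chi''(\xi)\ge\frac14e^{-|\xi|}$,
\begin{align*}
1-e^{-g}\ge ce^{-|\xi|}\min\{1,(\xi'-\xi)^2\}.
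\end{align*}
Choose $C$ with $\E[tt^\top1_{\{\|t\|\le C\}}]\succ0$. Then
\begin{align}\label{eq:design}
\E\big[\min\{1,\langle t,v\rangle^2\}1_{\{\|t\|\le C\}}\big]\ge c\min\{1,\|v\|^2\}\qquad\text{for all }v .
\end{align}
Indeed, this is immediate for $\|v\|\le1/C$, and the left-hand side is nondecreasing along rays. Assumption~\ref{ass:id} follows.

\emph{NLME models.} Let $r\sim\mathcal N(f(t,z),\beta)$ and $\mathcal B\subset(0,\infty)$. If $f$ and its first five $z$-derivatives are continuous and bounded by $Ce^{C\|z\|}$, then Assumption~\ref{ass:reg} holds with $M=C(1+r^2)$. The affinity of $\mathcal N(f,\beta_0)$ and $\mathcal N(f',\beta)$ is
\begin{align*}
\Big(\frac{2\sqrt{\beta\beta_0}}{\beta+\beta_0}\Big)^{1/2}\exp\Big(-\frac{(f-f')^2}{4(\beta+\beta_0)}\Big)\le1-c\big((\beta-\beta_0)^2+\min\{1,(f-f')^2\}\big).
\end{align*}
Hence, Assumption~\ref{ass:id} holds whenever
\begin{align*}
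\E_t\min\big\{1,(f(t,z)-f(t,z'))^2\big\}\ge ce^{-C\|z\|}\min\{1,\|z-z'\|^2\}.
\end{align*}
For $f(t,z)=\tanh\langle t,z\rangle$ with bounded $t$ and $\E[tt^\top]\succ0$, this follows from $\tanh'(\xi)\ge e^{-2|\xi|}$ and \eqref{eq:design}.

\end{document}
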